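# The Optimal Accuracy of Approximate Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy of an inductive inference machine is the limiting lower density of the set of experiments that it predicts correctly from some time on. We determine, up to a constant factor, the best accuracy that one machine can guarantee on all recursive functions having a program at most $e$. It is the probability that a universal prefix machine with an oracle for the halting problem outputs a number at least $e$. The rate is the same for each recursive encoding of experiments, and coin tosses do not improve it. It is also the optimal rate for r.e. languages from positive data, if eventual correctness at every point is not required. Positive accuracy on all recursive functions is shown to be incompatible with $\mathbf{Bc}^*$-identifying them all.

## 1 Introduction

No algorithm identifies every recursive function in the limit (Gold (1967)). Fulk and Jain (1994) proposed that science should instead be asked for theories that are correct on ever larger sets of experiments, and showed that one machine can supply such theories for every recursive function. The sets can be given positive density, but no positive density works for all functions at once.

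This leaves the central quantitative question open. *How much of the truth can a computable method secure, and is there a best method?* The question might seem to have no invariant answer, since density depends on how experiments are numbered.

The main result of this paper is that it has one. Let $\lambda(e)$ be the probability that a universal prefix machine, given random input and an oracle for the halting problem, outputs a number at least $e$. Then

> *some machine secures density $\rho(e)$ on every recursive function with a program at most $e$, for all sufficiently large $e$, if and only if $\rho=O(\lambda)$.*

Thus there is a method whose worst-case accuracy no other method exceeds by more than a constant factor. The method depends on the encoding of experiments. The set of attainable rates depends neither on that encoding nor on the acceptable programming system. The same rates govern probabilistic approximation and probabilistic exact identification (Theorem 16).

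The analysis also bears on three matters raised at the end of Fulk and Jain's paper.

*Confidence.* The optimal rate is attained by a machine that never loses a correct prediction (Theorem 6). It is attained by another machine whose theories, from some time on, each make only finitely many false predictions (Theorem 8).

*Positive data.* Fulk and Jain conjectured that sets cannot be approximated from positive data. Read literally this is true, because of their requirement that every point eventually be classified correctly. Without that requirement, positive data yield the same optimal rate for all r.e. languages as complete data do for functions (Theorems 10 and 15).

*Nearly correct theories.* They also conjectured that no machine both approximates and $\mathbf{Bc}^*$-identifies all recursive functions. Gao, Stephan and Zilles (2015) refuted this. We show that the conjecture becomes true when the approximations must have positive density (Corollary 18). Such a machine must, on suitable data, stay silent on a positive fraction of experiments. For an optimal machine that fraction, as measured in Section 7, is a 2-random real (Theorem 19).

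Our constructions build on Fulk and Jain's partition of the experiments and on inference from a bound on program size (Freivalds and Wiehagen (1979), Jain and Sharma (1993)). The closest quantitative work concerns advice. Freivalds and Zeugmann (2011) showed that the advice needed to identify all recursive functions can grow more slowly than any prescribed unbounded, nondecreasing recursive function. Jain, Stephan and Zeugmann (2021) study advice for languages. Solomonoff (1964) gave a universal predictor that is not computable, and Legg (2006) bounded the size of total predictors that succeed on all sequences of a given complexity. To our knowledge, matching bounds on density were not previously known.

## 2 Notation

$N$ is the set of natural numbers and $\mathcal R$ is the class of total recursive functions. We fix an acceptable numbering $\varphi$. $W_i$ is the domain of $\varphi_i$, and $W_{i,s}$ is the part enumerated in $s$ steps. $K$ is the halting problem. For a sequence $f$, $f[n]$ consists of its first $n$ terms. The letters $\sigma,\tau$ denote finite sequences, $|\sigma|$ is the length of $\sigma$, and $\tau\supseteq\sigma$ means that $\tau$ extends $\sigma$. "Almost all" means all but finitely many.

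An *encoding of experiments* is a recursive permutation $\pi$ of $N$. We fix an arbitrary one and put $I_m=\{\pi(0),\ldots,\pi(m-1)\}$. The *density* and *uniform density* of $A$ are

$$\mathbf d(A)=\liminf_{m\to\infty}\frac{\mathrm{card}(A\cap I_m)}m,\qquad
\mathbf{ud}(A)=\lim_{m\to\infty}\ \inf_j\frac{\mathrm{card}(A\cap(I_{j+m}-I_j))}m .$$

When $\pi$ is the identity these are the notions used by Royer (1986). Both ignore finite changes, and $\mathbf{ud}(A)\le \mathbf d(A)$.

For a binary string $p$, the *column* $C_p$ is the set of all $\pi(y)$ with $y\equiv\sum_{j<|p|}p(j)2^j \pmod{2^{|p|}}$. Incomparable strings have disjoint columns. If $F$ is finite and prefix-free, then $\bigcup_{p\in F}C_p$ has density and uniform density $\mathrm{wt}(F)=\sum_{p\in F}2^{-|p|}$. It has at least $m\cdot\mathrm{wt}(F)-\mathrm{card}(F)$ elements in $I_m$.

Other recursion-theoretic notation follows Rogers (1967).

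## 3 Preliminaries

An *inductive inference machine* (IIM) is a total recursive map $\mathbf M$ from finite sequences to programs. It $\mathbf{Ex}$-*identifies* $f$ if $\mathbf M(f[n])$ converges to a program for $f$. It $\mathbf{Bc}^*$-*identifies* $f$ if, for almost all $n$, $\varphi_{\mathbf M(f[n])}$ is defined and equal to $f$ at almost all arguments (Case and Smith (1983)).

For a run of $\mathbf M$ on $f$, write

$$A_n=\{x\mid \varphi_{\mathbf M(f[n])}(x)\!\downarrow=f(x)\},\qquad S_n=\bigcap_{k\ge n}A_k .$$

**Definition 1** (Fulk and Jain (1994)) $\mathbf M$ $\mathbf{Ap}$-*identifies* $f$ iff there are sets $B_n$ such that

(i) $B_n\subseteq A_n$ for all $n$;

(ii) $B_n\subseteq B_{n+1}$ for all $n$;

(iii) $\bigcup_nB_n=N$;

(iv) $B_{n+1}-B_n$ is infinite for infinitely many $n$.

It $\mathbf{DAp}^d$-*identifies* $f$ if the sets can be chosen with $\lim_n\mathbf d(B_n)\ge d$. It $\mathbf{UDAp}^d$-*identifies* $f$ if they can be chosen with $\lim_n\mathbf{ud}(B_n)\ge d$.

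Conditions (i) and (ii) force $B_n\subseteq S_n$. Upper bounds on the density of $S_n$ therefore apply to every choice of the $B_n$.

A *text* for $L\subseteq N$ is an infinite sequence $T$ over $N\cup\{\#\}$ in which exactly the numbers in $L$ occur. We write $\mathrm{content}(\sigma)$ for the set of numbers in $\sigma$. For a machine reading $T$, let $A_n$ be the set of points on whose membership $W_{\mathbf M(T[n])}$ and $L$ agree, and define $S_n$ as before.

A *probabilistic* machine (compare Pitt (1989)) receives one fair coin toss with each datum. A machine that tosses coins faster can be slowed to this rate by repeating its conjectures. We thus have four kinds of machine: deterministic or probabilistic, reading functions or texts. "IIM" without qualification means a deterministic machine reading functions.

**Definition 2** The *accuracy* of a run is $\lim_n\mathbf d(S_n)$. For a probabilistic machine we take its expected value. The *guarantee* $G_{\mathbf M}(e)$ is the infimum of the accuracy of $\mathbf M$ over all total $\varphi_i$ with $i\le e$. For a text machine the infimum is over all texts for all $W_i$ with $i\le e$. An empty infimum is $1$.

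Note that $G_{\mathbf M}$ is nonincreasing.

**Definition 3** A *prefix machine* is an oracle machine $V$, from binary strings to $N$, whose domain is prefix-free under every oracle. We write $V(p)$ for its output **with oracle $K$**, and put

$$P_V(b)=\sum_{V(p)=b}2^{-|p|},\qquad \lambda_V(e)=\sum_{b\ge e}P_V(b).$$

$V$ is *universal* if, for every summable $\nu:N\to[0,\infty)$ that is lower semicomputable relative to $K$, there is a constant $c$ with $\nu\le cP_V$.

A real is *2-random* if it is Martin-Löf random relative to $K$. We use three standard facts, relativized to $K$; see Downey and Hirschfeldt (2010).

(F1) (Coding theorem.) Universal prefix machines exist.

(F2) (Kraft–Chaitin theorem.) For a $K$-recursive sequence of pairs $(k_j,b_j)$ with $\sum_j2^{-k_j}\le1$, there are a prefix machine $V$ and distinct strings $p_j$ with $|p_j|=k_j$ and $V(p_j)=b_j$.

(F3) (Calude, Hertling, Khoussainov and Wang (2001), Kučera and Slaman (2001).) Every 2-random real in $(0,1)$ that is the limit of an increasing $K$-recursive sequence of rationals equals $\lambda_V(0)$ for some universal $V$.

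Fix a universal $U$ and let $\lambda=\lambda_U$. This function is positive, nonincreasing, and tends to $0$. Another choice of $U$ changes it by at most a constant factor.

**Lemma 4** (a) *For every $K$-recursive $g$, $\lambda(e)=O(\lambda(g(e)))$.*

(b) *If $\rho$ is a nonincreasing $K$-recursive sequence of rationals tending to $0$, then $\rho=o(\lambda)$.*

PROOF. (a) By enlarging $g$ we may suppose it strictly increasing. Put $\nu(g(b))=P_U(b)$, with $\nu=0$ elsewhere. Then $\lambda(e)=\sum_{b\ge e}\nu(g(b))\le c\lambda(g(e))$.

(b) Universality applied to $\nu(b)=\sqrt{\rho(b)}-\sqrt{\rho(b+1)}$ gives $\sqrt\rho\le c\lambda$. □

By (a), it makes no difference whether programs are measured by index or by length. By (b), the optimal rate is better than every limit-computable rate decreasing to $0$.

## 4 Optimal Approximation of Recursive Functions

Throughout Sections 4 and 5, $V$ is any prefix machine with infinite range. The idea is to read the code of an experiment as an input to $V$. The output is then used, for that experiment, as a bound on the size of the unknown law.

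An IIM can only approximate $V$. Let $\kappa_0,\kappa_1,\ldots$ be a recursive enumeration of $K$ without repetition. Put $V_s(p)=b$ if $|p|\le s$ and, with oracle $\{\kappa_0,\ldots,\kappa_s\}$, the machine outputs $b$ on $p$ within $s$ steps while querying only numbers below $\kappa_s$. Then:

(V1) $V_s$ is a finite function with prefix-free domain, and its table is computable from $s$.

(V2) If $V(p)=b$, then $V_s(p)=b$ for almost all $s$.

(V3) $V_s\subseteq V$ for infinitely many $s$.

For (V3), take any $s$ such that $\kappa_t>\kappa_s$ for all $t>s$.

Let $b_s(x)=V_s(p)$ if $x\in C_p$ for some $p$ in the domain of $V_s$. Otherwise $b_s(x)$ is undefined, and we can decide which case holds. If $V(p)=b$, then for almost all $s$ the function $b_s$ equals $b$ throughout $C_p$.

Say that program $i$ *fits* $\sigma$ if $\varphi_i(y)\!\downarrow=\sigma(y)$ for all $y<|\sigma|$. Call $\sigma$ *$b$-ambiguous* if two programs $i,j\le b$ fit $\sigma$ and converge to different values at some argument. This relation is r.e., and we fix an enumeration of it.

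Let $\mathrm{amal}(b,\sigma)$ be the program which, on input $x$, searches for an $i\le b$ that fits $\sigma$ and converges on $x$, and outputs the first value $\varphi_i(x)$ found. This is a form of the familiar amalgamation technique (see Case and Smith (1983)).

**Lemma 5** *Let $f=\varphi_e$ be total. For each $b\ge e$ there is a number $n(b)$ such that $f[n]$ is $b$-ambiguous iff $n<n(b)$. If $n\ge n(b)$, then $\mathrm{amal}(b,f[n])$ computes $f$. Moreover, $n(b)\to\infty$ as $b\to\infty$.*

PROOF. A prefix of a $b$-ambiguous sequence is $b$-ambiguous. For large $n$, every $i\le b$ that fits $f[n]$ has $\varphi_i\subseteq f$, so $f[n]$ is not $b$-ambiguous. This gives $n(b)$.

For $n\ge n(b)$, program $e$ ensures that the search halts, and unambiguity ensures that its result agrees with $\varphi_e$. Finally, each $f[n]$ has a recursive extension other than $f$, so it is $b$-ambiguous for all large $b$. □

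Definition 1 lets a machine lose correct predictions outside the sets $B_n$. Our first machine loses none.

**Theorem 6** *There is an IIM such that, for every total $f=\varphi_e$, the sets $B_n=A_n$ satisfy* (i)–(iv), *and $\lim_n\mathbf{ud}(A_n)\ge\lambda_V(e)$.*

PROOF. On input $x$, the program $\mathbf M(\sigma)$ acts as follows.

1. If $x<|\sigma|$, output $\sigma(x)$ and stop.
2. Let $b=b_x(x)$. Diverge if this is undefined.
3. Find the least $k\le|\sigma|$ such that $\sigma[k]$ is not enumerated as $b$-ambiguous within $x$ steps. Diverge if there is none.
4. Run $\mathrm{amal}(b,\sigma[k])$ on $x$.

Condition (i) is trivial, and step 1 gives (iii). For (ii), let $x\in A_n$. If $x\le n$, step 1 puts $x$ in $A_{n+1}$. If $x>n$, the programs $\mathbf M(f[n])$ and $\mathbf M(f[n+1])$ find the same $b$ and $k$, so they give the same output.

Now let $V(p)=b\ge e$. For almost all $x\in C_p$ we have $b_x(x)=b$, and every $f[k]$ with $k<n(b)$ is enumerated as $b$-ambiguous within $x$ steps. Consider $\mathbf M(f[n])$ on such an $x\ge n$. If $n<n(b)$, it diverges in step 3. If $n\ge n(b)$, it chooses $k=n(b)$ and outputs $f(x)$. Hence

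$$C_p\cap A_n\text{ is finite for }n<n(b),\qquad C_p-A_n\text{ is finite for }n\ge n(b).$$

So $A_{n(b)}-A_{n(b)-1}$ is infinite whenever $n(b)>0$. Since $V$ has infinite range and $n(b)\to\infty$, condition (iv) follows.

Finally, for any finite set $F$ of strings $p$ with $V(p)\ge e$, we have $\mathbf{ud}(A_n)\ge\mathrm{wt}(F)$ for large $n$. The supremum of these weights is $\lambda_V(e)$. □

The next lemma applies to runs on functions and on texts.

**Lemma 7** *Suppose every column $C_p$ with $V(p)\ge e$ is contained in some $S_n$. Then there are sets $B_n$ satisfying* (i), (ii) *and* (iv), *with $\bigcup_nB_n=\bigcup_nS_n$ and $\lim_n\mathbf{ud}(B_n)\ge\lambda_V(e)$.*

PROOF. List these strings without repetition as $p_0,p_1,\ldots$. Choose $n_0<n_1<\cdots$ with $C_{p_j}\subseteq S_{n_j}$, and put

$$B_n=\{x\in S_n\mid x<n\}\ \cup\bigcup_{n_j\le n}C_{p_j}.$$

The claims follow because the columns are infinite, pairwise disjoint, and of total weight $\lambda_V(e)$. □

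**Theorem 8** *There is an IIM $\mathbf M$ that $\mathbf{UDAp}^{\lambda_V(e)}$-identifies every total $f=\varphi_e$, and for which the set $\{x\mid\varphi_{\mathbf M(f[n])}(x)\!\downarrow\ne f(x)\}$ is finite for almost all $n$.*

PROOF. Let $n=|\sigma|$. On $x<n$, the program $\mathbf M(\sigma)$ outputs $\sigma(x)$. On $x\ge n$, it computes $b=b_n(x)$. It diverges if $b$ is undefined, or if $\sigma$ is enumerated as $b$-ambiguous within $x$ steps. Otherwise it runs $\mathrm{amal}(b,\sigma)$ on $x$.

If $V(p)\ge e$, then (V2) and Lemma 5 give $C_p\subseteq A_n$ for almost all $n$. Also $x\in S_{x+1}$ for every $x$. Lemma 7 now gives the first claim.

For the second, take $n$ so large that every $i<e$ fitting $f[n]$ has $\varphi_i\subseteq f$. The function $b_n$ takes finitely many values $b$, and we consider each separately.

- If $b<e$, every output of $\mathrm{amal}(b,f[n])$ is correct, by the choice of $n$.
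- If $b\ge e$ and $f[n]$ is not $b$-ambiguous, every output is correct by Lemma 5.
- If $f[n]$ is $b$-ambiguous, only finitely many $x$ pass the ambiguity test.

Thus there are only finitely many false outputs. □

Reading coin tosses in place of the code of an experiment gives exact identification.

**Proposition 9** *Some probabilistic machine $\mathbf{Ex}$-identifies each total $\varphi_e$ with probability at least $\lambda_V(e)$.*

PROOF. After $n$ data, look for a prefix $p$ of the coin tosses in the domain of $V_n$. If there is none, output $0$. Otherwise form the set of $i\le V_n(p)$ that do not contradict the data within $n$ steps of computation. Output a canonical program that dovetails the members of this set and returns the first result.

If the coin sequence begins with a $p$ such that $V(p)\ge e$, the set converges to $\{i\le V(p)\mid\varphi_i\subseteq\varphi_e\}$. The conjectures then converge to a program for $\varphi_e$. This event has probability $\lambda_V(e)$. □

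## 5 Approximation from Positive Data

**Theorem 10** *There is a deterministic text machine with the following property. For every $e$ and every text for $L=W_e$, there are sets $B_n$ satisfying* (i), (ii) *and* (iv), *with $L\subseteq\bigcup_nB_n$ and $\lim_n\mathbf{ud}(B_n)\ge\lambda_V(e)$.*

PROOF. Within each column we use a standard length-of-agreement argument. Let $\mathrm{agr}(i,\sigma)$ be the largest $\ell$ such that, for some $k$ with $\ell\le k\le|\sigma|$, the sets $W_{i,k}$ and $\mathrm{content}(\sigma[k])$ agree below $\ell$. Let $\mathrm{lead}(b,\sigma)$ be the least $i\le b$ that maximizes $\mathrm{agr}(i,\sigma)$. With $n=|\sigma|$, let $\mathbf M(\sigma)$ enumerate

$$\mathrm{content}(\sigma)\ \cup\ \{x\mid b_n(x)\text{ is defined and }x\in W_{\mathrm{lead}(b_n(x),\sigma)}\}.$$

Let $T$ be a text for $L$. If $W_i=L$, then $\mathrm{agr}(i,T[n])\to\infty$. If $W_i$ and $L$ differ at $y$, then $W_{i,k}$ and $\mathrm{content}(T[k])$ differ at $y$ for all $k$ beyond some $k_0$. In that case $\mathrm{agr}(i,T[n])\le\max(y,k_0)$ for all $n$.

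Consequently, for $b\ge e$, $\mathrm{lead}(b,T[n])$ is a grammar for $L$ for almost all $n$. By (V2), every $C_p$ with $V(p)\ge e$ lies in some $S_n$. Each member of $L$ lies in $S_n$ once it has appeared in the text. Apply Lemma 7. □

Condition (iii) cannot be added. The reason is essentially Gold's (1967) argument, which we include for completeness. See Gao, Stephan and Zilles (2015) for approximation of restricted classes from text.

**Proposition 11** *Suppose a deterministic text machine has $\bigcup_nS_n=N$ on every text for every finite set. Then all its sets $S_n$ are finite on some text for $N$.*

PROOF. Let $\sigma_0$ be empty. Given $\sigma_x$ with content $\{y\mid y<x\}$, the hypothesis provides a sequence $\tau_x=\sigma_x\#\cdots\#$ with $x\notin W_{\mathbf M(\tau_x)}$. Let $\sigma_{x+1}$ be $\tau_x$ followed by $x$. The union is a text for $N$. Since $|\tau_x|\ge x$, on this text $x\notin S_n$ whenever $x\ge n$. □

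## 6 Density Restrictions on Every Machine

Fix a machine $\mathbf M$ of any of the four kinds. In this section $\sigma$ and $\tau$ are binary strings. A function machine reads $\tau$ as an initial segment of a function. A text machine reads it as the sequence whose term at position $x$ is $x$ if $\tau(x)=1$, and $\#$ otherwise.

On $\tau$ the machine has $k$ equally likely outputs $h(\tau,1),\ldots,h(\tau,k)$. Here $k=1$ for a deterministic machine, and $k=2^{|\tau|}$, with one output per coin sequence, for a probabilistic one. Put $E(\tau,j)=W_{h(\tau,j)}$.

For $x\in E(\tau,j)$, define the *refuting bit* to be $1$ if $\mathbf M$ is a function machine and $\varphi_{h(\tau,j)}(x)=0$, and to be $0$ otherwise. Giving the target this value at $x$ makes $h(\tau,j)$ incorrect there. For $x\notin E(\tau,j)$, the value $1$ makes it incorrect.

The difficulty is that we cannot tell when the enumeration of $E(\tau,j)$ on a finite set is complete. As in Fulk and Jain's Theorem 13, and in the counting argument of Barzdin (1968), we wait until the enumeration passes a threshold. The new point is that one real number, approximable from above with oracle $K$, governs all the thresholds. The speed of that approximation bounds the machine's accuracy.

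**Definition 12** A *schedule* for $\tau$ is a sequence $m_1,\ldots,m_k$ with $m_j>m_{j-1}^2$, where $m_0=|\tau|$. Let

$$a(\sigma)=\sup\ \frac1k\sum_{j=1}^k\frac{\mathrm{card}(E(\tau,j)\cap I_{m_j})}{m_j},$$

where the supremum is over all $\tau\supseteq\sigma$ and all schedules for $\tau$. The *boldness* of $\mathbf M$ is $\alpha=\inf_\sigma a(\sigma)$.

A schedule gives each coin sequence its own range of experiments. This lets a single binary target be built against all of them.

**Lemma 13** *There is a recursive function $q$ with the following property. If $r<\alpha$ is rational, then $q(\sigma,r)$ is a program for a total $\{0,1\}$-valued function on which $\mathbf M$ has accuracy at most $a(\sigma)-r$. For a text machine, $q(\sigma,r)$ is instead a grammar for a recursive set, and the bound holds on the text described above.*

PROOF. Put $\sigma_0=\sigma$ and go to stage $0$.

Stage $s$

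1. Search for $\tau\supseteq\sigma_s$, a schedule $m_1,\ldots,m_k$ for $\tau$, and finite sets $D_j\subseteq E(\tau,j)\cap I_{m_j}$, such that
$$\frac1k\sum_{j=1}^k\frac{\mathrm{card}(D_j)}{m_j}>r.$$
2. Extend $\tau$ to a string $\sigma_{s+1}$ of length $1+\max(I_{m_k}\cup\{|\tau|\})$ as follows. If a new argument $x$ lies in $D_j-I_{m_{j-1}}$, give it the refuting bit for $h(\tau,j)$. There is at most one such $j$. Give every other new argument the value $1$.
3. Go to stage $s+1$.

End stage $s$.

Let $f=\bigcup_s\sigma_s$. The construction is effective in $\sigma$ and $r$, so the s-m-n theorem supplies a program $q(\sigma,r)$ for $f$, or a grammar for $\{x\mid f(x)=1\}$.

Suppose $r<\alpha$. Since $a(\sigma_s)\ge\alpha>r$, every search succeeds, and $f$ is total.

Consider a stage $s\ge1$, and let $n_s=|\tau|\ge s$. Then $\tau=f[n_s]$. The hypothesis $h(\tau,j)$ can be correct at $x\in I_{m_j}$ only if

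$$x<n_s,\qquad\text{or}\quad x\in I_{m_{j-1}},\qquad\text{or}\quad x\in E(\tau,j)-D_j.$$

The first two cases account for at most $2m_{j-1}\le 2m_j/s$ points.

Define the random variable $X_s=\mathrm{card}(A_{n_s}\cap I_{m_j})/m_j$, where $j$ indexes the coin sequence actually received with $\tau$. For a deterministic machine $j=1$. Since $\tau\supseteq\sigma$,

$$\mathbb E X_s\ \le\ \frac2s+\frac1k\sum_{j=1}^k\frac{\mathrm{card}(E(\tau,j)\cap I_{m_j})-\mathrm{card}(D_j)}{m_j}\ \le\ \frac2s+a(\sigma)-r.\tag{1}$$

On every run, $S_n\subseteq A_{n_s}$ for $s\ge n$, and every $m_j$ chosen at stage $s$ exceeds $s$. Hence $\lim_n\mathbf d(S_n)\le\liminf_sX_s$. Fatou's lemma and (1) give the required bound. □

**Lemma 14** *There are a strictly increasing recursive function $g$, and a strictly decreasing $K$-recursive sequence of rationals $\beta_t$ with limit $\alpha$, such that $G_{\mathbf M}(g(t))<\beta_t-\alpha$ for all $t$.*

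PROOF. List the binary strings effectively as $\sigma^0,\sigma^1,\ldots$, and put $a_t=\min_{u\le t}a(\sigma^u)$. This sequence is nonincreasing with limit $\alpha$.

The reals $a(\sigma)$ are uniformly lower semicomputable, so $K$ computes them to any desired precision. Using $K$, choose rationals with

$$a_t+2^{-t}<\beta_t<a_t+2^{1-t}.$$

Then $\beta_{t+1}<a_t+2^{-t}<\beta_t$, and $\beta_t\to\alpha$. Define

$$g(t)=t+\max\{q(\sigma^u,j2^{-v})\mid u,v\le t,\ -1\le j<2^v\}.$$

This function is strictly increasing. It is recursive because the maximum includes all the listed programs, whether or not their constructions finish every stage.

Given $t$, choose $u\le t$ with $a(\sigma^u)=a_t$, and let $r=(\lceil2^t\alpha\rceil-1)2^{-t}$. Then $\alpha-2^{-t}\le r<\alpha$ and $q(\sigma^u,r)\le g(t)$. By Lemma 13,

$$G_{\mathbf M}(g(t))\le a_t-r\le a_t+2^{-t}-\alpha<\beta_t-\alpha.\qquad\square$$

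**Theorem 15** *For every machine $\mathbf M$, deterministic or probabilistic, reading functions or texts, $G_{\mathbf M}=O(\lambda)$. This remains true if the targets are restricted to $\{0,1\}$-valued functions or to recursive sets.*

PROOF. Put $\nu(g(u+1))=\beta_u-\beta_{u+1}$, with $\nu=0$ elsewhere. This function is $K$-recursive and summable, so $\nu\le cP_U$ for some $c$. If $g(t)\le e<g(t+1)$, then

$$G_{\mathbf M}(e)\le G_{\mathbf M}(g(t))<\beta_t-\alpha=\sum_{u\ge t}\nu(g(u+1))\le c\lambda(e).$$

Enlarging $c$ covers the finitely many $e<g(0)$. The only targets used were those of Lemma 13, which are of the restricted kind. □

We can now characterize the attainable rates.

**Theorem 16** *For every encoding $\pi$, every acceptable numbering $\varphi$, and every function $\rho:N\to[0,1]$, the following are equivalent.*

(a) *$\rho=O(\lambda)$.*

(b) *There is an IIM that, for almost all $e$, $\mathbf{UDAp}^{\rho(e)}$-identifies every total $\varphi_i$ with $i\le e$.*

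(c) *There is a deterministic text machine with $G_{\mathbf M}(e)\ge\rho(e)$ for almost all $e$.*

(d) *There is a probabilistic machine that, for almost all $e$, $\mathbf{Ex}$-identifies each total $\varphi_i$ with $i\le e$ with probability at least $\rho(e)$.*

(e) *There is a machine, of any of the four kinds, with $G_{\mathbf M}(e)\ge\rho(e)$ for almost all $e$.*

*In* (b), *$\mathbf{UDAp}$ may be replaced by $\mathbf{DAp}$.*

PROOF. Assume (a). Choose $k$ with $\rho\le2^k\lambda$, and then $e_0$ with $2^k\lambda(e_0)\le1$. Apply (F2) to the pairs $(|p|-k,U(p))$, taking one pair for each $p$ with $U(p)\ge e_0$. Their total weight is at most $1$, and in particular no length is negative.

The resulting $V$ has infinite range. For $e\ge e_0$ and $i\le e$,

$$\lambda_V(i)\ge\lambda_V(e)\ge2^k\lambda(e)\ge\rho(e).$$

Theorem 6, Theorem 10 and Proposition 9 now give (b), (c) and (d), respectively.

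The $\mathbf{UDAp}$ form of (b) implies the $\mathbf{DAp}$ form, which implies (e) because $B_n\subseteq S_n$. Statement (c) is a case of (e). Statement (d) implies (e) because a successful $\mathbf{Ex}$-run has accuracy $1$. Finally, (e) implies (a) by Theorem 15 and the positivity of $\lambda$. □

Condition (a) mentions neither $\pi$ nor $\varphi$. This is the invariance promised in the introduction.

## 7 The Necessity of Silence

For an IIM, Definition 12 reads

$$\alpha=\inf_\sigma\ \sup\left\{\frac{\mathrm{card}(\mathrm{domain}(\varphi_{\mathbf M(\tau)})\cap I_m)}m\ \middle|\ \tau\supseteq\sigma,\ m>|\tau|^2\right\},$$

with $\sigma$ and $\tau$ binary. Thus $1-\alpha$ measures the fraction of experiments on which some finite evidence silences all of the machine's later theories.

**Theorem 17** *If an IIM has positive accuracy on every $\{0,1\}$-valued recursive function, then its boldness is less than $1$.*

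PROOF. Suppose $\alpha=1$. Run the construction of Lemma 13 from the empty string, using the threshold $1-2^{-s}$ at stage $s$. Every search succeeds, so the resulting $f$ is recursive. Inequality (1) becomes $X_s\le2/s+2^{-s}$. Hence the accuracy on $f$ is $0$. □

**Corollary 18** *No IIM both $\mathbf{Bc}^*$-identifies every recursive function and has positive accuracy on every recursive function.*

PROOF. If the accuracy is always positive, Theorem 17 gives a $\sigma$ with $a(\sigma)<1$. For every binary $\tau\supseteq\sigma$, the program $\mathbf M(\tau)$ diverges on a set of density at least $1-a(\sigma)$. So $\mathbf M$ does not $\mathbf{Bc}^*$-identify any $\{0,1\}$-valued extension of $\sigma$. □

Theorem 8 shows that positive accuracy is compatible with finitely many false predictions per theory. It is the missing predictions that cannot be kept finite.

Call an IIM *optimal* if $\lambda=O(G_{\mathbf M})$. Optimal IIMs exist by Theorem 6 with $V=U$.

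**Theorem 19** *A real $\gamma$ is the boldness of an optimal IIM iff $\gamma\in(0,1)$, $\gamma$ is 2-random, and $\gamma$ is the limit of a decreasing $K$-recursive sequence of rationals.*

PROOF. Let $\mathbf M$ have boldness $\alpha$, with $G_{\mathbf M}\ge\delta\lambda$ for some $\delta>0$. Take $g$ and $\beta_t$ from Lemma 14. It suffices to show that $\alpha$ is 2-random, since this also excludes $0$ and $1$. We adapt the argument that slow convergence implies randomness (Kučera and Slaman (2001), Bienvenu and Shen (2012)).

Suppose $\alpha$ is not 2-random. Then there are uniformly $K$-r.e. families $\mathcal J_k$ of open rational intervals, each covering $\alpha$, with $\mathcal J_k$ of total length at most $4^{-k}$.

Start with $\nu=0$. For each $k$ and each $J\in\mathcal J_k$, search for the least $t$ with $\beta_t\in J$. If it is found, add $2^k\,\mathrm{length}(J)$ to $\nu(g(t))$. Then $\nu$ is lower semicomputable relative to $K$ and has sum at most $2$. So $\nu\le cP_U$ for some $c$.

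For any $k$, take $J\in\mathcal J_k$ containing $\alpha$. Its search succeeds at some $t$, and

$$\delta\lambda(g(t))\le G_{\mathbf M}(g(t))<\beta_t-\alpha<\mathrm{length}(J)\le2^{-k}\nu(g(t))\le2^{-k}c\lambda(g(t)).$$

This is impossible for large $k$.

Conversely, let $\gamma$ satisfy the stated conditions. By (F3) there is a universal $V$ with $\lambda_V(0)=1-\gamma$. With $n=|\sigma|$, define

$$\varphi_{\mathbf M(\sigma)}(x)=\begin{cases}\sigma(x),&\text{if }x<n;\\ \varphi_{\mathrm{amal}(b_n(x),\sigma)}(x),&\text{if }x\ge n\text{ and }b_n(x)\text{ is defined};\\ 0,&\text{otherwise.}\end{cases}$$

By (V2) and Lemmas 5 and 7, $G_{\mathbf M}\ge\lambda_V$. Since $V$ is universal, $\mathbf M$ is optimal. It remains to compute its boldness $\alpha$.

By (V3), every $\sigma$ has a binary extension $\tau$ with $V_{|\tau|}\subseteq V$. The program $\mathbf M(\tau)$ converges outside finitely many columns of total weight at most $1-\gamma$. Thus $a(\sigma)\ge\gamma$, and so $\alpha\ge\gamma$.

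Now let $\epsilon>0$. Choose a finite nonempty $F\subseteq\mathrm{domain}(V)$ with $\mathrm{wt}(F)>1-\gamma-\epsilon$, and let $b$ be the largest value of $V$ on $F$. Choose $n$ so large that $2^n>b+1$ and, for all $s\ge n$, $V_s$ agrees with $V$ on $F$ and $s+\mathrm{card}(F)<\epsilon s^2$.

Each program fits at most one string of length $n$. So some binary $\sigma$ of length $n$ is fitted by no program $i\le b$. For $\tau\supseteq\sigma$, the program $\mathbf M(\tau)$ then diverges at every $x\ge|\tau|$ in $\bigcup_{p\in F}C_p$. For $m>|\tau|^2$, the number of points of $I_m$ in its domain is at most

$$m(1-\mathrm{wt}(F))+\mathrm{card}(F)+|\tau|<(\gamma+2\epsilon)m.$$

Hence $\alpha\le a(\sigma)\le\gamma+2\epsilon$. Since $\epsilon$ was arbitrary, $\alpha=\gamma$. □

## 8 Further Considerations and Open Problems

Fulk and Jain regarded it as a defect of their machine that it divides up the experiments without regard to the outcomes. Our columns, and the bounds assigned to them, are also chosen without looking at outcomes. By Theorem 15, a division that responds to the data can improve the worst-case rate by at most a constant factor.

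The bound $\lambda$ is the cost of asking for predictions that last. Suppose only the next outcome is to be predicted, and the predictor may be partial. Running $\mathrm{amal}(\lfloor\log_2(x+1)\rfloor,f[x])$ on $x$ gives an answer for almost all $x$. It makes $O(\log x)$ mistakes up to $x$, since a program that causes a mistake never fits the data again. Counting arguments of this kind go back to Barzdin and Freivalds (1972).

The function $\lambda$ decreases extremely slowly. Let $BB^K(k)$ be the largest number of plain Kolmogorov complexity at most $k$ relative to $K$. Theorem 1 of Andreev (2017), relativized, places the least $e$ with $\lambda(e)<2^{-k}$ between $BB^K(k-O(\log k))$ and $BB^K(k+O(1))$. The same bounds therefore hold for the smallest program on which an optimal IIM has accuracy below $2^{-k}$.

Our notion of optimality concerns the worst target of each size, and it ignores the time taken to reach the limiting accuracy. We do not know which rates remain attainable when that time is bounded in terms of the running time of the target. It would also be interesting to characterize the attainable rates for numberings that are not acceptable.
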